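# A Short Convergence Proof for Trust-Region Decomposition Algorithms in Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Linderoth and Wright for their trust-region algorithm for two-stage stochastic linear programming. The proof consists of two lemmas. The first shows by induction that the decrease predicted by the model is at least the optimality gap, truncated at a fixed level. The second shows by the pigeonhole principle that the predicted decrease cannot stay away from zero. Both apply unchanged to the asynchronous version of the algorithm. As in the original theorems, subgradients are arbitrary, cuts may be deleted, and the feasible and solution sets may be unbounded.

## 1 Introduction

A two-stage stochastic linear program with $N$ scenarios can be written as

$$
\min_{x\in X}\ \mathcal Q(x):=c^Tx+\sum_{i=1}^N p_i\mathcal Q_i(x),\qquad X:=\{x\in\mathbb R^n: Ax=b,\ x\ge0\},
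$$

where $p_i$ is the probability of scenario $i$ and $\mathcal Q_i(x)=\min\{q_i^Ty: Wy=h_i-T_ix,\ y\ge0\}$. We work throughout under the hypotheses of Linderoth and Wright [7].

**Assumption 1.** Each $\mathcal Q_i$ is finite on $\mathbb R^n$, and the solution set $\mathcal S$ is nonempty.

Write $\mathcal Q^*$ for the optimal value, $P$ for the projection onto $\mathcal S$, and $\|\cdot\|$ for the $\ell_\infty$ norm. By linear programming duality, $\mathcal Q$ is the maximum of finitely many affine functions $a_r$. We use three standard consequences.

- $\mathcal Q$ is Lipschitz on $\mathbb R^n$, with some constant $L>0$.
- There are only finitely many distinct sets $\partial\mathcal Q(x)$, since each is the convex hull of the gradients of those $a_r$ that attain the maximum at $x$.
- The minimum is weakly sharp [2]: for some $\hat\epsilon>0$,

$$
\hat\epsilon\,\|x-P(x)\|\le \mathcal Q(x)-\mathcal Q^*\qquad\text{for all }x\in X. \tag{1}
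$$

The last fact follows from Hoffman's bound [4], which says that the distance from a point to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. Apply it to the system $x\in X$, $a_r(x)\le\mathcal Q^*$ for all $r$.

The L-shaped method [1, 11] minimizes $\mathcal Q$ through a cutting-plane model, and it can be stabilized by a quadratic term [6, 10]. Linderoth and Wright stabilize it with a box, obtaining Algorithm TR and its asynchronous counterpart, Algorithm ATR. Their main theoretical result is that both algorithms converge to $\mathcal S$. For TR, the proof [7, Section 3.2] establishes four lemmas:

1. monotonicity of the subproblem values;
2. a lower bound on the predicted decrease;
3. a lower bound on the radius, in terms of the closest approach to $\mathcal S$;
4. a contraction of the predicted decrease, obtained by packing points in a box.

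Separate theorems then treat the inner and outer loops. For ATR, five further lemmas are stated, mostly without full proofs [7, Section 4.2].

Later work has widened the scope of such methods. Liu, Eberhard, and Luo [8] extend a variant of TR to general convex and prox-regular functions, and Noll [9] analyzes nonconvex trust-region bundle methods with a different radius rule. Other asynchronous bundle methods are studied by Kim, Petra, and Zavala [5] and by Fischer [3]. For TR and ATR themselves, we know of no simpler proof than the original.

In this paper we obtain both convergence theorems from two short lemmas. A single induction replaces items 2 and 3. Items 1 and 4, and the separate treatment of the inner loop, are replaced by following the cuts from one well-chosen point. No result of [7] is used.

Several ingredients are borrowed. Testing the model on the segment from $x$ to $P(x)$, and combining the radius rule with a Lipschitz bound, are both in [7]. The argument that there can be only finitely many substantial descent steps is standard for bundle methods. Pigeonhole arguments underlie the classical finite termination proofs [1, 10, 11] and the recent "matching pairs" of Zhang and Sra [13] (see also Lin and Zhang [12]). Those works restrict the subgradients that may be returned. We avoid such restrictions by sorting points according to their whole subdifferential.

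## 2 The Synchronous Trust-Region Method

### 2.1 Algorithm TR

The scenarios are split into $T$ clusters, so that $\mathcal Q(x)=c^Tx+\sum_{j=1}^T\mathcal Q_{[j]}(x)$. Evaluating a point $z$ produces one *cut* for each cluster, namely the affine function $\mathcal Q_{[j]}(z)+g_j^T(x-z)$, where $g_j\in\partial\mathcal Q_{[j]}(z)$ is arbitrary. The *model* $m$ is obtained from $\mathcal Q$ by replacing each $\mathcal Q_{[j]}$ with the maximum of its stored cuts. Thus $m\le\mathcal Q$. Moreover,

$$
\text{if $m$ contains all $T$ cuts from $z$ and }\partial\mathcal Q(z')=\partial\mathcal Q(z),\text{ then } m(z')=\mathcal Q(z'). \tag{2}
$$

Indeed, $g=c+\sum_jg_j$ is a subgradient of $\mathcal Q$ at $z$, hence also at $z'$, and so $m(z')\ge\mathcal Q(z)+g^T(z'-z)\ge\mathcal Q(z')$.

We number all subproblems consecutively by $t=0,1,2,\dots$. Subproblem $t$ has a *center* $x_t\in X$, a radius $\Delta_t>0$, and a model $m_t$. It returns a *trial point*

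$$
z_t\in\operatorname{argmin}\{m_t(x): x\in X,\ \|x-x_t\|\le\Delta_t\}. \tag{3}
$$

As in [7], subproblems are understood to have solutions, which is the case when each cluster has a stored cut. The center value, the optimality gap, and the predicted decrease are

$$
v_t:=\mathcal Q(x_t),\qquad e_t:=v_t-\mathcal Q^*,\qquad \delta_t:=v_t-m_t(z_t).
$$

Fix $\xi\in(0,1/2)$, $\eta\in[0,1)$, and $\epsilon_{\rm tol}\ge0$. The rules of [7] are as follows.

*Stopping.* The run ends at $t$ if $\delta_t\le\epsilon_{\rm tol}(1+|v_t|)$. Otherwise $\delta_t>0$, and $z_t$ is evaluated.

*Success.* Index $t$ is *successful* if $\mathcal Q(z_t)\le v_t-\xi\delta_t$.

*Protection.* A cut is *protected at $t$* if it was generated at $x_t$, if it is active at the solution of subproblem $t$, or if it was generated at some $z_q$ with

$$
q\le t,\qquad x_q=x_t,\qquad \delta_t>\eta\,\delta_q. \tag{4}
$$

*Reduction.* Let $\rho_t=\min(1,\Delta_t)\,(\mathcal Q(z_t)-v_t)/\delta_t$. An unsuccessful $t$ *calls for a reduction* if $\rho_t>3$, or if $\rho_t>1$ and a counter of steps with positive $\rho$ has reached three. We use only that $\rho_t>1$ in both cases. By Lipschitz continuity, this implies

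$$
\delta_t<\Delta_t\,(\mathcal Q(z_t)-v_t)\le L\Delta_t^2. \tag{5}
$$

> **Algorithm TR**
>
> Choose $x_0\in X$, a model exact at $x_0$, and $\Delta_0=\Delta_{\rm init}\in(0,\Delta_{\rm hi}]$. For $t=0,1,2,\dots$:
>
> 1. Solve (3) and apply the stopping test. Evaluate $z_t$.
> 2. If $t$ is successful, move the center to $z_t$. Add its cuts, and delete any cuts subject to the model remaining exact at $z_t$. If $\mathcal Q(z_t)\le v_t-\delta_t/2$ and $\|z_t-x_t\|=\Delta_t$, increase the radius to $\min(\Delta_{\rm hi},2\Delta_t)$.
> 3. Otherwise, keep the center. Optionally delete cuts not protected at $t$, and add the cuts from $z_t$. If $t$ calls for a reduction, divide the radius by $\min(\rho_t,4)$.

The successive distinct centers are the *major iterates* $x^0,x^1,\dots$.

### 2.2 Analysis of Algorithm TR

Apart from the definitions above, the analysis uses only three properties of a run.

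- **(P1)** The values $v_t$ are nonincreasing. In an infinite run, each successful $t$ satisfies $\mathcal Q(z_t)\ge\lim_s v_s$. If only finitely many indices are successful, the center changes only finitely often.
- **(P2)** For each $t$, either $\Delta_t\ge\Delta_{\rm init}$, or $\Delta_t\ge\Delta_q/4$ for some $q<t$ with $\delta_q\le L\Delta_q^2$.
- **(P3)** Suppose that the run is infinite, that the center never changes after $z_t$ is generated, and that $\delta_s>\eta\delta_t$ for all $s\ge t$. Then $m_s$ contains all the cuts from $z_t$ for all large $s$.

For TR, (P1) holds because the center moves to $z_t$ exactly when $t$ is successful. For (P2), take $q$ to be the last reduction before $t$, if there is one, and use (5). Property (P3) is the protection rule (4).

The first lemma compares the predicted decrease with the true gap. Set

$$
\gamma:=\min\Big(\hat\epsilon\,\Delta_{\rm init},\ \frac{\hat\epsilon^{\,2}}{16L}\Big)>0,\qquad w_t:=\min(e_t,\gamma).
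$$

By (P1), $w_t$ is nonincreasing.

**Lemma 1.** *For every $t$ we have $\delta_t\ge w_t$.*

*Proof.* Assume the claim for all indices smaller than $t$. Then $w_t\le\hat\epsilon\Delta_t$. This is clear if $\Delta_t\ge\Delta_{\rm init}$. Otherwise, with $q$ as in (P2),

$$
w_t^2\le\gamma w_q\le\gamma\delta_q\le\gamma L\Delta_q^2\le16\gamma L\Delta_t^2\le\hat\epsilon^{\,2}\Delta_t^2 .
$$

Choose $\lambda\in[0,1]$ with $\lambda e_t=w_t$, and let $u=x_t+\lambda(P(x_t)-x_t)\in X$. By (1), $\|u-x_t\|\le w_t/\hat\epsilon\le\Delta_t$, so $u$ is feasible in (3). By convexity,

$$
m_t(z_t)\le m_t(u)\le\mathcal Q(u)\le v_t-\lambda e_t=v_t-w_t. \qquad\square
$$

The second lemma shows that the predicted decrease becomes arbitrarily small.

**Lemma 2.** *In an infinite run, $\inf_t\delta_t=0$.*

*Proof.* Suppose that $\mu:=\inf_t\delta_t>0$. By (P1), a successful $t$ satisfies $\lim_sv_s\le v_t-\xi\mu$, and this fails for large $t$. So there is an index $t_0$ such that no $t\ge t_0$ is successful and the center never changes after $z_{t_0}$ is generated. As $\mathcal Q$ has finitely many subdifferentials, we can enlarge $t_0$ so that each set $\partial\mathcal Q(z_t)$ with $t\ge t_0$ recurs infinitely often.

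Since $\eta<1$ and $\mu>0$, we can choose $t\ge t_0$ with

$$
\eta\,\delta_t<\inf_{s\ge t_0}\delta_s .
$$

By (P3), all sufficiently late models contain the cuts from $z_t$. Take such a model $m_s$, with $s\ge t_0$ and $\partial\mathcal Q(z_s)=\partial\mathcal Q(z_t)$. Then (2) gives $\mathcal Q(z_s)=m_s(z_s)=v_s-\delta_s$. Hence $s$ is successful, a contradiction. $\square$

The convergence theorem follows by combining the two lemmas.

**Theorem 1.** *If $\epsilon_{\rm tol}=0$, then either the sequence of major iterates of Algorithm TR is finite and its last member lies in $\mathcal S$, or it is infinite and $\|x^k-P(x^k)\|\to0$. If $\epsilon_{\rm tol}>0$, the algorithm stops after finitely many subproblems.*

*Proof.* Let $\epsilon_{\rm tol}=0$. If the run stops at $t$, then $w_t\le\delta_t\le0$, so $x_t\in\mathcal S$. If it does not stop, the lemmas give $\inf_tw_t=0$. Then $e_t\downarrow0$, and $\|x_t-P(x_t)\|\to0$ by (1). In particular, a center that is never replaced lies in $\mathcal S$.

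If $\epsilon_{\rm tol}>0$, an infinite run would have $\delta_t>\epsilon_{\rm tol}$ for all $t$, contrary to Lemma 2. $\square$

### 2.3 Discussion

The proof is now complete. It did not use the upper bound $\Delta_{\rm hi}$, the exactness of the model at the center, or the retention of active cuts.

Retention of active cuts gives one supplementary statement of [7]. While the center is fixed, $\delta_t$ is nonincreasing, because the radius does not grow and dropping inactive constraints does not change the value of a linear program. By Lemma 2, an infinite run with a final center therefore has $\delta_t\downarrow0$ from that center onward.

Lemma 1 also gives a rate, since every successful step satisfies

$$
e_{t+1}\le e_t-\xi\min(e_t,\gamma).
$$

After finitely many major iterations, the gap thus contracts by at least the factor $1-\xi$ at each one. From then on $m_t(z_t)\le\mathcal Q^*$, so the subproblem value is a global lower bound.

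Finite termination with $\epsilon_{\rm tol}=0$ is not proved in [7], because the subgradients are arbitrary. It does hold if cut deletion eventually ceases.

**Corollary 1.** *If cuts are deleted only finitely often, Algorithm TR with $\epsilon_{\rm tol}=0$ stops at a point of $\mathcal S$.*

*Proof.* Suppose that the run is infinite. For all large $s$, the set $\partial\mathcal Q(z_s)$ has already occurred at a point whose cuts are in $m_s$, and $e_s\le\gamma$. By (2) and Lemma 1, $\mathcal Q(z_s)=v_s-\delta_s\le\mathcal Q^*$. Thus $z_s\in\mathcal S$, $\delta_s=e_s$, and $s$ is successful. It follows that $\delta_{s+1}=e_{s+1}=0$, so the run stops, a contradiction. $\square$

## 3 The Asynchronous Trust-Region Method

### 3.1 Algorithm ATR

Algorithm ATR evaluates several points at once. Each evaluation is divided into $T$ tasks, one per cluster. As in [7], we assume that every task is completed in finite time, with no bound on the delays.

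The algorithm keeps a model, a current radius $\Delta$ (initially $\Delta_{\rm init}$), an *incumbent*, and a *basket* of points awaiting evaluation. To *generate a point* is to solve (3) around the incumbent with the current model and radius, apply the stopping test, put the solution in the basket, and issue its tasks. The parameters $K\ge1$ and $\sigma\in(0,1]$ control the filling of the basket.

The run begins by issuing the tasks for a point $x^0\in X$. Until some evaluation is complete, $x^0$ serves as incumbent with nominal value $+\infty$, and the stopping test is not in force. We call $x^0$ and the points generated in this phase *start-up points*. The later subproblems are numbered $t=0,1,2,\dots$, and the notation of Section 2.1 applies to them. In particular, success of $t$ is measured against $x_t$, the incumbent at the time $z_t$ was generated.

> **Algorithm ATR**
>
> Whenever a task for a point $z$ returns, add its cut to the model.
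>
> If the evaluation of $z$ is still incomplete, at least $\sigma T$ of its tasks have returned, and the basket has fewer than $K$ members, generate a point. This is done at most once for each $z$.
>
> If the evaluation of $z$ is now complete:
>
> 1. Make $z$ the incumbent if $\mathcal Q(z)$ is below the incumbent value and $z$ is either a start-up point or a point $z_q$ with $q$ successful. In this case, cuts not from $z$ may be deleted and $\Delta$ may be increased.
> 2. Otherwise, optionally delete cuts not protected at the latest subproblem. If $z=z_q$ and $q$ calls for a reduction, set $\Delta\leftarrow\min\big(\Delta,\ \Delta_q/\min(\rho_q,4)\big)$.
> 3. Remove $z$ from the basket and generate a point.

Note that (4) allows $q=t$, so cuts from the latest trial point are protected. This is how the deletion rule is used in [7, Section 4.2].

### 3.2 Analysis of Algorithm ATR

No further lemmas are needed.

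**Theorem 2.** *If $\epsilon_{\rm tol}=0$, then either the sequence of incumbents of Algorithm ATR is finite and its last member lies in $\mathcal S$, or it is infinite and $\|x_t-P(x_t)\|\to0$. If $\epsilon_{\rm tol}>0$, the algorithm stops after finitely many subproblems.*

*Proof.* There are at most $K+1$ start-up points, since each point generated during start-up enlarges the basket. Every evaluation is eventually completed and triggers a subproblem, so the run either stops or solves infinitely many subproblems. Each new incumbent is the center of the next subproblem. It therefore suffices to check (P1)–(P3), after which Lemmas 1 and 2 and the proof of Theorem 1 apply word for word.

(P1) Incumbent values decrease. Once a successful $z_t$ has been evaluated, the incumbent value is at most $\mathcal Q(z_t)$, whether or not $z_t$ is accepted. Only start-up points and successful trial points can become the incumbent, each at most once.

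(P2) If $\Delta$ has not decreased before subproblem $t$, then $\Delta_t\ge\Delta_{\rm init}$. Otherwise its last decrease set it to $\Delta_q/\min(\rho_q,4)\ge\Delta_q/4$ for some $q<t$ with $\rho_q>1$, and (5) applies to $q$.

(P3) Under the stated hypotheses, every deletion after the generation of $z_t$ occurs in step 2, at a time when the latest subproblem $s$ satisfies $s\ge t$, $x_s=x_t$, and $\delta_s>\eta\delta_t$. By (4), no cut from $z_t$ is deleted. All $T$ of these cuts arrive in finite time. $\square$

The argument does not require the model to be exact at the incumbent. This is useful for ATR, where some cuts from a point may be deleted before that point is accepted.

## 4 Conclusions

The convergence of both algorithms comes from two statements about the predicted decrease: $\delta_t\ge\min(\mathcal Q(x_t)-\mathcal Q^*,\gamma)$ always, and $\inf_t\delta_t=0$ in an infinite run. The first depends on the radius rule and the second on the deletion rule. Neither depends on the order in which evaluations finish. The same proof covers any other scheduling, radius, or deletion policy that satisfies (P1)–(P3).
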